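# Short Proofs of Corrected Confidence Intervals for Min-Entropy Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

The χ² interval of Chothia and Kawamoto for min-entropy leakage can have less than its stated 95% confidence. We change one critical value and give a short proof of more than 95% confidence, for each fixed system as the number of trial runs tends to infinity. We also derive a corrected form of their finite-sample intervals, at confidence levels of at least 1/2, from a single inequality.

## 1 Introduction

Min-entropy leakage [12] measures how much the output of a system helps an attacker who has one guess at a secret. Chothia and Kawamoto [5] estimate it from independent trial runs, and their method is implemented in the tool leakiEst [6]; see also [7]. Their main result [5, Theorem 1] subtracts two 95% confidence intervals, obtained from two χ² tests, and asserts more than 95% confidence for the difference. The two confidence levels alone guarantee only 90%.

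This theorem cannot be proved as stated. We exhibit a binary channel for which the confidence is below 94.8% for all sufficiently large samples. We prove the following instead.

- If both tests use the critical value of the joint test, the confidence exceeds 95% (Theorem 1). The interval is wider, but one test now implies the other, and the proof takes a few lines.
- With the original critical values, the confidence exceeds 94.4%, and it exceeds 95% under an explicit condition (Theorem 2). This proof is longer and is not needed for Theorem 1.
- The finite-sample intervals of [5, Theorems 2 and 3], with a corrected truncation in the lower endpoint, attain every nominal confidence level of at least 1/2, even if their parameters are chosen from the data (Theorem 3).

The first two results concern a fixed system in the large-sample limit, with endpoints obtained by exact optimisation.

Optimising over a single confidence region is the classical projection method of Scheffé [11]. Quesenberry and Hurst [10] applied it to Pearson's region, and Bax and Ouimet [1] use it for strictly convex functions of a distribution. Theorem 3 uses the familiar fact that an underestimate of a maximum is controlled by one fixed maximiser; see, for example, Wang [13].

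## 2 Preliminaries

Let $P$ be the joint distribution of a secret in $\mathcal X$ and an observable in $\mathcal Y$, where $m=\#\mathcal X$ and $n=\#\mathcal Y$ are finite. We assume $m,n\ge2$, since otherwise the leakage is zero. Let $\hat P$ be the empirical distribution of $L$ independent trial runs. We write $s_+=\max(s,0)$, and $\varphi,\Phi$ for the standard normal density and distribution function.

For a joint distribution $Q$ with marginals $Q_X,Q_Y$:

- the a priori vulnerability is $U(Q)=\max_x Q_X[x]$;
- the a posteriori vulnerability is $V(Q)=\sum_y\max_x Q[x,y]$. Equivalently, it is the largest probability $Q(D)$ of the graph $D$ of a guessing strategy $\mathcal Y\to\mathcal X$.

Put $u=U(P)$ and $v=V(P)$, so that $u\le v$. The min-entropy leakage is $\mathcal L=\log_2(v/u)$.

Pearson's statistics are

$$\chi^2(Q)=L\sum_{x,y}\frac{(\hat P[x,y]-Q[x,y])^2}{Q[x,y]},\qquad 
\chi_X^2(Q)=L\sum_x\frac{(\hat P_X[x]-Q_X[x])^2}{Q_X[x]},$$

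with $0/0=0$ and $s/0=\infty$ for $s>0$. Let $a^2$ and $b^2$, with $a,b>0$, be the 95% quantiles of the χ² distributions with $m-1$ and $mn-1$ degrees of freedom.

We recall the central limit theorem behind these tests. Consider vectors indexed by the support of $P$, with entrywise operations, and let $H$ be the hyperplane orthogonal to $\sqrt P$. Then $G_L=\sqrt L(\hat P-P)/\sqrt P$ converges in distribution to a standard Gaussian vector $G$ in $H$. For $g\in H$ put $Q_g=P+g\sqrt{P/L}$. Uniformly for bounded $g$, this is a distribution for large $L$, and substitution gives

$$\chi^2(Q_g)=(1+o(1))\,\|G_L-g\|^2. \tag{1}$$

## 3 Confidence Intervals from χ² Tests

Let $V^-,V^+$ be the minimum and maximum of $V(Q)$ subject to $\chi^2(Q)\le b^2$. Let $U_r^-,U_r^+$ be those of $U(Q)$ subject to $\chi_X^2(Q)\le r^2$. Define

$$I_r=\left[\log_2\frac{V^-}{U_r^+},\ \log_2\frac{V^+}{U_r^-}\right].$$

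The method of [5] corresponds to $r=a$. The four frequency tables constructed there satisfy these constraints with equality. The resulting interval is therefore contained in $I_a$, whether or not the tables are optimal.

### 3.1 Using One Critical Value

**Theorem 1** *For every $P$, we have $\liminf_{L\to\infty}\Pr[\mathcal L\in I_b]>0.95$.*

*Proof:* Applying the Cauchy–Schwarz inequality to the sum over $y$, for each $x$, gives $\chi_X^2(Q)\le\chi^2(Q)$. So a distribution with $\chi^2(Q)\le b^2$ is feasible in all four optimisations, and its leakage lies in $I_b$. For $Q=P$ this happens with limiting probability $\Pr[\|G\|<b]\ge0.95$.

It remains to make the inequality strict. If $P$ has a zero entry, it is already strict, because $\dim H<mn-1$. Otherwise, add $L^{-1/2}$ to all entries of $P$ for one observable, and subtract it from all entries for another. This changes neither $U$ nor $V$, and gives $Q_g$ for a fixed $g\ne0$. By (1), the lower limit of the confidence is at least

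$$\Pr\big[\|G\|<b\ \text{ or }\ \|G-g\|<b\big]>0.95.\qquad\square$$

### 3.2 A Counterexample for the Original Critical Values

Next we show that some change to [5, Theorem 1] is necessary. With uniform secrets, the lower bound on the a priori vulnerability is never below the true value. It therefore cannot compensate for an error in the other test.

**Proposition 1** *Let the secret be a uniform bit, and let the observable be that bit flipped independently with probability $10^{-6}$. Then $\limsup_{L\to\infty}\Pr[\mathcal L\in I_a]<0.948$.*

*Proof:* The events $A=\{x=0\}$ and $D=\{x=y\}$ are independent, with probabilities $u=1/2$ and $v=1-10^{-6}$. Their standardised frequencies $Z_L,W_L$ converge jointly to independent standard normal variables $Z,W$. Put $\tau=\sqrt{(1-v)/v}<0.00101$.

For any event $E$, Cauchy–Schwarz applied to $\sum(\hat P-Q)(1_E-Q(E))$ gives

$$L(\hat P(E)-Q(E))^2\le\chi^2(Q)\,Q(E)(1-Q(E))$$

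whenever $\chi^2(Q)$ is finite. The same holds with $\chi_X^2$ for events determined by the secret.

In particular, the region $\chi^2(Q)\le b^2$ shrinks to $P$ in probability. With probability tending to one, $V(Q)=Q(D)$ throughout this region. Also $U(Q)=\frac12+|Q(A)-\frac12|$. Hence

$$\sqrt L\,(U_a^-/u-1)\ge(|Z_L|-a)_+,\qquad 
\sqrt L\,(V^+/v-1)\le\tau(W_L+b)+o_p(1),$$

where $o_p(1)$ tends to zero in probability. Since $\mathcal L\in I_a$ requires $U_a^-/u\le V^+/v$, the upper limit of the confidence is at most

$$\Pr[(|Z|-a)_+\le\tau(W+b)]\le0.95\,\Phi(b)+2\varphi(a)\,\tau\,\mathbb E(W+b)_+.$$

Here $a=1.959\ldots$ and $b=2.795\ldots$. Thus $\Phi(b)<0.99742$, $2\varphi(a)<0.117$ and $\mathbb E(W+b)_+\le\sqrt{1+b^2}<3$. The total is below $0.948$. □

All four expected frequencies tend to infinity in this example, so the usual prerequisite for χ² tests is met for large $L$.

### 3.3 A Guarantee for the Original Critical Values

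We now show that the shortfall is always small. Both vulnerabilities have the form $F(Q)=\max_{A\in\mathcal A}Q(A)$ for a family of events, on $\mathcal X$ and on $\mathcal X\times\mathcal Y$ respectively. The next lemma applies to either space, with its own Pearson statistic and vector $G_L$.

**Lemma 3.1** *Let $p=F(P)\in(0,1)$ and $\kappa=\sqrt{(1-p)/p}$. Let $N_L$ be the standardised frequency of a fixed $A^*\in\mathcal A$ with $P(A^*)=p$. For $c>0$, the extremes $F^\pm$ of $F$ subject to $\chi^2(Q)\le c^2$ satisfy*

$$\sqrt L\,(F^+/p-1)\ge\kappa(N_L+c)-o_p(1),\qquad 
\sqrt L\,(F^-/p-1)\le\kappa(\|G_L\|-c)_++o_p(1).$$

*Proof:* If $P(A)=p$, then $e_A=\sqrt P(1_A-p)/\sqrt{p(1-p)}$ is a unit vector in $H$, and

$$\sqrt L\,(Q_g(A)/p-1)=\kappa\langle e_A,g\rangle .$$

Also $N_L=\langle e_{A^*},G_L\rangle$. Fix $0<c'<c$. Take $g=G_L+c'e_{A^*}$ for the first bound and $g=(1-c'/\|G_L\|)_+G_L$ for the second. Both choices are bounded in probability and lie within $c'$ of $G_L$. With probability tending to one, $Q_g$ is feasible by (1), and no event with $P(A)<p$ attains $F(Q_g)$. This gives both bounds with $c'$ in place of $c$. Let $c'$ increase to $c$. □

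We use three standard facts.

- By Gaussian isoperimetry [3], if the norm $R$ of a standard Gaussian vector satisfies $\Pr[R\le c]=\Phi(\zeta)$, then $\Pr[R\le c+s]\ge\Phi(\zeta+s)$ for $s\ge0$.
- The median of the χ² distribution with $k$ degrees of freedom exceeds $k-2/3$ [4].
- For $k\ge3$, a coordinate of a uniform unit vector in $\mathbb R^k$ has density at most $\Gamma(\frac k2)/(\sqrt\pi\,\Gamma(\frac{k-1}2))\le\sqrt{(k-1)/(2\pi)}$.

**Theorem 2** *Let $t=\sqrt{u(1-v)/(v(1-u))}$ if $v<1$, and $t=0$ if $v=1$. Then*

$$\liminf_{L\to\infty}\Pr[\mathcal L\in I_a]\ge0.95+\frac t{1000}-\Phi\!\left(\tfrac14-b\right).$$

*Proof:* If $v=1$, then $V(\hat P)=v$ almost surely, so $V^-\le v\le V^+$. The event $\chi_X^2(P)\le a^2$ then implies $\mathcal L\in I_a$, and its limiting probability is at least $0.95$. We may therefore assume $v<1$, so that $0<t\le1$.

Let $H_X$ consist of those $g\in H$ for which $g/\sqrt P$ depends only on $x$. The projection of $G_L$ onto $H_X$ has squared norm $\chi_X^2(P)$. Let $R$ and $T$ be the norms of the projections of $G$ onto $H_X$ and its orthogonal complement, and let $S=\sqrt{R^2+T^2}$.

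We have $\mathcal L\in I_a$ exactly when $V^-/v\le U_a^+/u$ and $U_a^-/u\le V^+/v$. By Lemma 3.1, the lower limit in the theorem is at least

$$\Pr\big[\,t(S-b)_+<a+Z\ \text{ and }\ (R-a)_+<t(b+W)\,\big], \tag{2}$$

where $Z$ and $W$ are components of $G$ along unit vectors in $H_X$ and $H$ respectively. The dimensions of $H_X$ and its complement are at most $m-1$ and $m(n-1)$. We may assume equality, because adding independent Gaussian coordinates increases $R$ and $S$ and can only decrease (2). Thus $\Pr[R\le a]=\Pr[S\le b]=0.95=\Phi(\zeta)$, where $\zeta=1.6448\ldots$.

The probability (2) is at least $\Pr[B]-\Pr[W\le\frac14-b]$, where

$$B=\{R\le a+t/4,\ \ t(S-b)_+<a+Z\}.$$

We compare $B$ with the event $\{R<a\}$, which has probability $0.95$.

If $R<a$ and $B$ fails, then $0<a+Z\le t(S-b)$, because $|Z|\le R$. Given $S=s>b$, the density of $Z$ is at most $\sqrt{(mn-2)/(2\pi)}/s<0.4$, because $b^2>mn-2$. So the probability lost is at most

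$$0.4\,t\,\mathbb E(S-b)_+\le0.4\,t\int_0^\infty\Phi(-\zeta-s)\,ds
=0.4\,t\,(\varphi(\zeta)-0.05\zeta)<0.0084\,t.$$

Conversely, $B$ holds if $a<R\le a+t/4$, $Z>0$ and $T\le b$, since then $S^2\le(a+\frac14)^2+b^2<(a+b)^2$. These three events are independent, and $\Pr[T\le b]\ge0.95$. By isoperimetry and the concavity of $\Phi$ on $[0,\infty)$, the probability gained is at least

$$0.475\,\big(\Phi(\zeta+t/4)-0.95\big)\ge0.475\,t\,\big(\Phi(\zeta+\tfrac14)-0.95\big)>0.0099\,t.$$

Therefore $\Pr[B]\ge0.95+t/1000$. □

Since $b>2.795$, the bound always exceeds $0.944$. If $mn\ge32$, then $b>6.7$ and $\Phi(\frac14-b)<10^{-10}$, so the bound exceeds $0.95$ whenever $t\ge10^{-7}$.

## 4 Finite-Sample Confidence Intervals

This section treats the second method of [5]. The original proof multiplies the probabilities of dependent events. We use a union bound instead. Only one-sided deviations are needed for the observables, which leaves enough room to reach the same nominal confidence.

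### 4.1 A Tail Bound

The following is Hoeffding's Theorem 1 in [8], specialised to Bernoulli trials.

**Proposition 2** *Let $\hat p$ be the proportion of successes in $N$ independent trials with success probability $p\in(0,1)$. For $\epsilon>0$,*

$$\Pr[\hat p>p+\epsilon]\le e^{-N\epsilon^2\gamma(p)}\le e^{-2N\epsilon^2},$$

*where $\gamma(p)=\frac1{1-2p}\ln\frac{1-p}p$ for $p<\frac12$, and $\gamma(p)=\frac1{2p(1-p)}$ otherwise.*

The dependence on $p$ makes these bounds summable over an alphabet of any size. The same refinement is used in a related way in [2], and further bounds of this kind are given in [9].

**Lemma 4.1** *If $\hat\mu$ is the empirical distribution of $N$ independent samples from a distribution $\mu$ on a finite set, then $\Pr[\max\hat\mu>\max\mu+\epsilon]\le e^{2-2N\epsilon^2}$ for $\epsilon>0$.*

*Proof:* We may assume $N\epsilon^2\ge1$. We have $\gamma(p)\ge\ln(1/p)$. For $p\ge\frac12$ this follows from $\gamma\ge2$, and for $p<\frac12$ from $-\ln(1-p)\le2p\ln2\le2p\ln(1/p)$. Hence

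$$e^{-N\epsilon^2\gamma(p)}=e^{-\gamma(p)}e^{-(N\epsilon^2-1)\gamma(p)}\le p\,e^{2-2N\epsilon^2}.$$

Sum over the probabilities $p\in(0,1)$ of the individual values. Values of probability 0 or 1 have no deviation. □

### 4.2 The Confidence Interval (with a known or an estimated input distribution)

Let $L_y$ be the number of runs with observable $y$. Put $q_y=L_y/L$ and, when $L_y>0$, put $\hat M_y=\max_x\hat P[x,y]/q_y$. For $\epsilon_1,\epsilon_2,\epsilon_3>0$ define

$$\begin{aligned}
\mathcal L^{lw}&=\log_2\sum_y(\hat M_y-\epsilon_1)_+(q_y-\epsilon_2)_+-\log_2\big(U(\hat P)+\epsilon_3\big),\\
\mathcal L^{up}&=\log_2\sum_y(\hat M_y+\epsilon_1)(q_y+\epsilon_2)-\log_2\big((U(\hat P)-\epsilon_3)_+\big),
\end{aligned}$$

with $\log_20=-\infty$. These are the endpoints of [5], except that we truncate each factor in $\mathcal L^{lw}$ rather than the product. The two forms differ only when both factors are negative. A correction is needed there, since the original lower endpoint tends to infinity with $\epsilon_1,\epsilon_2$.

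The nominal confidence in [5] is $C=(1-\delta_3)\prod_y\big((1-\delta_{1,y})(1-\delta_2)\big)$, where

$$\delta_{1,y}=2e^{-L_y\epsilon_1^2/2},\qquad 
\delta_2=2e^{-6L\epsilon_2^2/(3+4\epsilon_2)},\qquad 
\delta_3=2e^{-L\epsilon_3^2/2}.$$

It depends on the random counts $L_y$. The analyst fixes a level $1-\alpha$ and solves for the parameters after seeing these counts. We call the parameters *admissible* if every $\delta$ is below 1 and $C\ge1-\alpha$. This requires $L_y>0$ for all $y$.

**Theorem 3** *Let $0<\alpha\le\frac12$. For every $P$ and $L$, with probability greater than $1-\alpha$, the bounds $\mathcal L^{lw}\le\mathcal L\le\mathcal L^{up}$ hold for all admissible parameters simultaneously. If $P_X$ is known, the same holds with $u$ in place of $U(\hat P)\pm\epsilon_3$ and with $\delta_3=0$.*

*Proof:* For admissible parameters each $\delta$ is at most $\alpha$, and

$$n\delta_2+\sum_y\delta_{1,y}\le-\ln(1-\alpha)\le1.4\alpha .$$

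Hence $\epsilon_i\ge\eta_i$ for each parameter in use, where:

- $\eta_1$ is the least $\epsilon_1$ with $\max_y\delta_{1,y}\le\alpha$ and $\sum_y\delta_{1,y}\le1.4\alpha$;
- $\eta_2>0$ solves $2ne^{-2L\eta_2^2}=1.4\alpha$;
- $\eta_3>0$ solves $2e^{-L\eta_3^2/2}=\alpha$.

Only $\eta_1$ is random. It is determined by the observables, and $\eta_1\ge\eta_3$ because $L_y\le L$. Put $\beta=(\alpha/2)^4=e^{-2L\eta_3^2}$. Let $M_y=\max_xP[x,y]/P_Y[y]$, so that $v=\sum_yM_yP_Y[y]$. We exclude the following events.

| Event | Probability at most | Reason |
|---|---|---|
| $U(\hat P)<u-\eta_3$ or $V(\hat P)<v-\eta_3$ | $2\beta$ | Proposition 2 for the failures of one optimal guess and one optimal strategy |
| $U(\hat P)>u+\eta_3$ | $e^2\beta$ | Lemma 4.1 |
| some $q_y>P_Y[y]+\eta_2$ | $0.7\alpha$ | Proposition 2 for each $y$ |
| all $L_y>0$ and some $\hat M_y>M_y+\eta_1$ | $1.4e^2\beta$ | Lemma 4.1 for each $y$ |

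For the last row, condition on the sequence of observables. The $L_y$ secrets paired with $y$ are then independent samples from the conditional distribution given $y$. Lemma 4.1 gives the bound $e^2\sum_y(\delta_{1,y}/2)^4\le1.4e^2\beta$, with $\delta_{1,y}$ evaluated at $\eta_1$.

Since $\beta\le\alpha/128$, the total is at most $0.7\alpha+20\beta<\alpha$. Outside these events we have $|U(\hat P)-u|\le\eta_3$ and, for all admissible parameters,

$$\sum_y(\hat M_y-\epsilon_1)_+(q_y-\epsilon_2)_+\ \le\ v\ \le\ V(\hat P)+\epsilon_1\ =\ \sum_y(\hat M_y+\epsilon_1)\,q_y .$$

Taking logarithms proves both statements. □

## 5 Comparison of the Approaches

Theorem 1 replaces the two separate confidence statements of [5], and the step that combines them, by one application of Cauchy–Schwarz. It allows ties and zero probabilities. Its cost is that the radius for the a priori vulnerability grows from $a$ to $b$. Proposition 1 shows that the original interval and the original confidence level cannot both be kept for all systems. Theorem 2 shows that keeping the original critical values, with exact optimisation, costs less than 0.6 percentage points in the limit.

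Neither Theorem 1 nor Theorem 2 gives a sample size at which the limiting confidence is approached. Theorem 3 holds at every sample size and needs only Hoeffding's inequality. We make no claim for its intervals at nominal levels below 1/2.

## References

[1] E. Bax and F. Ouimet. Non-asymptotic approximations for Pearson's chi-square statistic and its application to confidence intervals for strictly convex functions of the probability weights of discrete distributions. arXiv:2309.01882, 2023.

[2] D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electron. Commun. Probab.* 18, 2013.

[3] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30:207–216, 1975.

[4] J. Chen and H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.* 4:281–283, 1986.

[5] T. Chothia and Y. Kawamoto. Statistical estimation of min-entropy leakage. Manuscript, 2014.

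[6] T. Chothia, Y. Kawamoto and C. Novakovic. A tool for estimating information leakage. In *CAV*, 2013.

[7] T. Chothia, Y. Kawamoto and C. Novakovic. LeakWatch: Estimating information leakage from Java programs. In *ESORICS*, 2014.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[9] A. Kontorovich and A. Painsky. Distribution estimation under the infinity norm. arXiv:2402.08422, 2024.

[10] C. P. Quesenberry and D. C. Hurst. Large sample simultaneous confidence intervals for multinomial proportions. *Technometrics* 6:191–195, 1964.

[11] H. Scheffé. A method for judging all contrasts in the analysis of variance. *Biometrika* 40:87–104, 1953.

[12] G. Smith. On the foundations of quantitative information flow. In *FoSSaCS*, 2009.

[13] Q. Wang. Optimal min-entropy estimation with high probability. arXiv:2611.23116, 2026.
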